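# The Width of Neural Point-Forms: How Many Forms Determine a Tangent Plane?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural point-form layer represents data in $\mathbb R^D$ by the matrix of inner products of $\ell$ learned $k$-forms. We ask how large $\ell$ must be for this matrix to retain tangency information. Suppose that $d$ is odd, $2\le k\le (d+1)/2$, and $\binom{d-1}{k-1}$ is even, as it is whenever $k$ is even. We prove that the least number of forms whose local comparison matrix determines a tangent $d$-plane is
$$\frac{d+1}{\binom{d-1}{k-1}}\,D+O_d(1).$$
Below this bounded window, every family of forms fails to register a full rotation of some tangent plane. Above it, almost every family separates all planes. For the remaining pairs $1\le k\le d$, we determine the coefficient of $D$ within a factor of two. The lower bound rests on a Borsuk–Ulam theorem for frames, which we derive from the Duistermaat–van der Kallen theorem on constant terms. We also show that, with a fully connected kernel, $\Theta(\sqrt{nD})$ forms are necessary and sufficient to separate the $n$-point clouds that affinely span $\mathbb R^D$. All upper bounds concern exact, noiseless comparison matrices.

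## 1 Introduction

A learned representation replaces a geometric object by a fixed number of features. If two objects receive the same features, no downstream classifier can tell them apart. A basic question about an architecture is therefore how wide it must be before such collisions can be avoided.

Trentini et al. [1], building on neural $k$-forms [2] and Diffusion Geometry [3], represent a point cloud in two steps. The first estimates a *Gram field*, which encodes the tangent planes of the underlying manifold. The second pairs this field with $\ell$ learned $k$-forms to give an $\ell\times\ell$ *comparison matrix*. The theory in [1], like that of Lee and Maggs [4], concerns the convergence of empirical inner products. It leaves open how much tangency information survives the second step, a loss that further sampling cannot repair.

The closest earlier results come from phase retrieval and from injective set functions. Dimension counts give upper bounds for generic measurements [5, 6]. For example, $2nD+1$ sum-pooled features separate $n$-point clouds, and $nD$ are necessary [7]. Topological non-embedding theorems give lower bounds in quantum tomography, which for pure states are sharp up to a logarithmic term [8, 9]. Applied to the entries of a comparison matrix, non-embedding bounds can give only $\ell\gtrsim\sqrt{dD}$ for tangent $d$-planes. Taking the rank of the matrix into account gives $\ell\ge k(D-d)/\binom{d-1}{k-1}$.

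We show that this count misses the main obstruction when $k$ is small compared with $d$. In that range the factor $k$ must be replaced by about $d$, and the collisions responsible occur between planes that share all but one direction. We express these collisions as zeros of a torus-equivariant map on a space of frames.

Euler classes are a classical way to find such zeros [10], including real linear subspaces on hypersurfaces [11]. Here the class is a product of linear factors with mixed signs, so its powers could cancel. We control this cancellation with the theorem of Duistermaat and van der Kallen [12] and the D-finiteness of diagonals [13].

**Contributions.**

1. For odd $d$, $2\le k\le(d+1)/2$ and even $\binom{d-1}{k-1}$, we find the number of forms needed to determine a tangent plane, up to an additive constant independent of $D$. For all $1\le k\le d$, we find its leading coefficient within a factor of two (Theorem 1 and Corollary 2).
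2. For odd $k$ and even $d>k$, we find the number of real $k$-forms needed so that no $d$-plane annihilates them all, again up to a constant independent of $D$ (Theorem 3).
3. We find the order of the width needed to separate whole clouds. This covers clouds with exact tangent planes, with constants depending only on $k$, and affinely spanning clouds with the fully connected Gram field of [1], with absolute constants (Theorem 4).

## 2 Background on comparison matrices

**Gram fields.** Unless stated otherwise, $1\le k\le d<D$. We identify $k$-covectors with $k$-vectors through the Euclidean inner product. For a subspace $T\subset\mathbb R^D$ with orthogonal projector $\Pi_T$, the compound matrix $G_T^{(k)}=\Lambda^k\Pi_T$ is the orthogonal projector onto $\Lambda^kT$. The $k$-th Gram field of a submanifold $M$ is $x\mapsto G^{(k)}_{T_xM}$. We write
$$r=\binom dk,\qquad s=\binom{d-1}{k-1}=\frac{kr}{d}.$$

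**Local comparison matrices.** At a given point, the values of $\ell$ ambient $k$-forms are the rows $\omega_1,\dots,\omega_\ell$ of a matrix $F\in\mathbb R^{\ell\times\binom Dk}$. On a tangent plane $T$, their inner products form the matrix
$$C_F(T)=F\,G_T^{(k)}F^\top=\big[\langle\omega_a|_T,\omega_b|_T\rangle\big]_{a,b}.$$
A statement about every $F$ therefore applies to every network, at every point of feature space.

**Global comparison matrices.** For a continuous matrix field $F$ and a cloud $P$ with positive weights $\mu$, the layer of [1] returns
$$C_P=\sum_{x\in P}\mu(x)\,F(x)\,\Lambda^kG(x)\,F(x)^\top. \tag{1}$$
We consider two choices of $G$.

- In a *tangent cloud*, each point carries an arbitrary positive weight and an arbitrary $d$-plane $T_x$, and $G(x)=\Pi_{T_x}$.
- The *empirical Gram field* of [1], with the sign that makes it positive semidefinite, is
$$G_P(x)=\frac1{2\varepsilon\rho(x)^2}\sum_{y\in P}\hat K(x,y)(y-x)(y-x)^\top. \tag{2}$$
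Here $\hat K>0$ is the fully connected Markov kernel of [1] and $\rho$ is its estimated bandwidth. Hyperparameters are fixed, and $\mu$ is uniform or corrected by the estimated density.

We need only two properties of (2). It is positive definite when $P$ affinely spans $\mathbb R^D$. It is also, like $\mu$, a continuous function of the distinct points of $P$, built from arithmetic, comparisons, real powers and exponentials.

## 3 The width of neural point-forms

**Tangent width.** Let $w(k,d,D)$ be the least $\ell$ for which some $F$ makes $C_F$ injective on the Grassmannian of $d$-planes in $\mathbb R^D$. An *invisible rotation* of $F$ consists of a $(d-1)$-plane $W$ and a $2$-plane $L\perp W$ such that $C_F(W\oplus\mathbb Rv)$ is the same for all unit vectors $v\in L$.

> **Theorem 1 (Tangent width).** We have $w(1,d,D)=D$. For $2\le k\le d$, the following hold.
>
> 1. *(Generic forms)* If $\ell>\dfrac{\max(d+1,2k)}{s}D+r$, then $C_F$ is injective for almost every $F$.
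> 2. *(All forms)* If $k<d$, there is a constant $c_d$ such that every $F$ with
> $$1\le\ell\le\frac{\lceil d/2\rceil}{\lceil s/2\rceil}\,D-c_d$$
> has an invisible rotation.
> 3. *(Elementary bounds)* We have $w(k,d,D)\ge k(D-d)/s$ and $w(k,d,D)>(D-d)/\binom{d-2}{k-2}$.

*Proof (Sketch).* For part 1, we group pairs of planes by the dimension of their intersection and count the forms that confuse each pair.

For part 2, let $u,u'$ be an orthonormal basis of $L$. The dependence of $C_F(W\oplus\mathbb Rv)$ on $v$ is through the Gram matrix of $\ell$ vectors $b_a(v)\in\mathbb R^s$, each linear in $v$. The rotation is invisible if $b_a(u')=Jb_a(u)$ for all $a$, where $J$ is an orthogonal complex structure. When $d$ is odd and $s$ is even, these are $\ell s$ equations in about $(d+1)D$ unknowns, and they are equivariant under a torus. We show that their Euler class stays nonzero until the number of equations is within a constant of the number of unknowns. Full proofs of all results are in the appendices. ∎

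> **Corollary 2 (Sharp threshold).** If $d$ is odd, $2\le k\le(d+1)/2$ and $s$ is even, then
> $$w(k,d,D)=\frac{d+1}{s}\,D+O_d(1).$$
> For all $2\le k\le d$, the best upper and lower coefficients of $D$ in Theorem 1 have ratio at most $2$. If $2k\le d+1$, the ratio is at most $(d+1)/(d-1)$.

*Proof.* In the first case, parts 1 and 2 have the same coefficient. If $2k\ge d+1$, parts 1 and 3 have ratio $2$. If $2k\le d+1$, then $d\ge3$ and $s\ge d-1$, so parts 1 and 2 have ratio at most
$$\frac{(d+1)(s+1)}{ds}\le\frac{d+1}{d-1}\le2.\qquad∎$$

For odd $d$ and even $k$, the number $s$ is automatically even.

**Approximate recovery.** An invisible rotation contains two planes with $\|\Pi_T-\Pi_{T'}\|_{\rm op}=1$. Any rule that estimates $\Pi_T$ from $C_F(T)$ then has worst-case operator-norm error at least $1/2$. The constant guess $I/2$ already achieves $1/2$. Under the first hypotheses of Corollary 2, the optimal worst-case error therefore falls from its trivial value to zero within $O_d(1)$ forms.

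**Inactive planes.** A weaker requirement is that every plane activate some form, meaning $C_F(T)\ne0$. This is the problem of common isotropic subspaces. Over algebraically closed fields it was studied for families of $2$-forms in [14] and for a single form in [15]. Our method gives a real counterpart.

> **Theorem 3 (Inactive planes).** Let $k$ be odd and $d>k$ be even. There is a constant $c_d$ such that any $\ell$ real alternating $k$-forms on $\mathbb R^D$ vanish together on some $d$-plane whenever $\ell r\le d(D-d)-c_d$. If $\ell r>d(D-d)$, almost every family has no such plane.

**Whole clouds.** The *width* of a class of clouds is the least $\ell$ for which some continuous $F$ makes (1) injective on that class.

> **Theorem 4 (Cloud width).**
>
> 1. Let $w_n$ be the width of tangent clouds with at most $n$ points. Put $\delta=(d+1)(D-d+1)$, and let $\gamma=4D$ for $k=1$ and $\gamma=2\delta/s$ for $k\ge2$. Then
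> $$\max\Big\{\sqrt{2n\delta}-\tfrac12,\ w(k,d,D)\Big\}\le w_n\le2\sqrt{n\delta}+\gamma+1.$$
> In particular, with constants depending only on $k$,
> $$w_n\asymp\sqrt{nd(D-d)}+\begin{cases}D,&k=1,\\ (D-d)/\binom{d-2}{k-2},&k\ge2.\end{cases}$$
> 2. Let $1\le k\le D<n$. The width $\hat w_n$ of affinely spanning $n$-point clouds with the empirical Gram field (2) satisfies
> $$\sqrt{2nD}-\tfrac12\le\hat w_n\le2\sqrt{nD}+6D+1.$$
>
> The upper bounds are achieved by generic forms with polynomial coefficients of degree at most $2n-1$.

The square root reflects the fact that the layer is quadratic in $F$. A similar saving is known for sketches of sparse matrices [16].

## 4 Examples

**Dependence on the degree.** The table gives $\lim_{D\to\infty}w(k,d,D)/D$ for $k\le(d+1)/2$. The interval entry bounds both the lower and the upper limit.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
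| $d=3$ | $1$ | $2$ | | | |
| $d=5$ | $1$ | $3/2$ | $1$ | | |
| $d=7$ | $1$ | $4/3$ | $[1/2,\,8/15]$ | $2/5$ | |
| $d=9$ | $1$ | $5/4$ | $5/14$ | $5/28$ | $1/7$ |

In the first nontrivial case the constants can be made explicit: $2D-6\le w(2,3,D)\le2D-3$ for $D\ge5$ (Appendix C.4).

**Sheets and Swiss rolls.** Suppose the forms are constant and $(W,L)$ is an invisible rotation. For every smooth curve $\Gamma\subset L$, each tangent plane of the cylinder $W\times\Gamma$ has the form $W\oplus\mathbb Rv$ with $v\in L$. The flat sheet and all its rolled-up versions have the same local comparison matrix at every point.

**Grids.** For constant forms, the collisions also occur exactly in the empirical layer. Embed a centred cubic grid isometrically in $T$. The matrix $\sum_x\mu(x)\Lambda^kG_P(x)$ is supported on $\Lambda^kT$ and commutes with signed permutations of the grid axes. Sign changes force it to be diagonal, and permutations force it to be scalar. Hence $C_P$ equals $C_F(T)$ times a constant independent of $T$, and grids along an invisible rotation give identical outputs.

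## 5 Discussion

**Takeaway.** Width is not monotone in the degree. For odd $d\ge3$ and large $D$, one needs more $2$-forms than $1$-forms, while suitable higher degrees need far fewer forms when $d$ is large. This does not remove the cost in scaling functions noted in [1]. For fixed $k$ and $d$, a densely parametrized layer of minimal tangent width has $\Theta(D^{k+1})$ outputs.

**Limitations.** For $k\ge2$, the exact coefficient of $D$ remains open when $d$ is even, when $s$ is odd, or when $2k>d+1$. We give no general explicit value for $c_d$. The upper bounds do not address conditioning or training, and Theorem 4(2) does not cover nearest-neighbour truncation. Theorem 1 concerns one location. Nonconstant forms summed over a cloud also see the positions of its points, and Theorem 4 treats that setting.

**Beyond.** Proposition 7 below applies to any torus representation satisfying a simple balancing condition. It may be useful for other problems about real subspaces.

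## References

[1] B. Trentini, J. Hume, V. A. Isoldi, P. Misof, E. S. Ivshina, K. Maggs. Neural point-forms. arXiv:2605.15524, 2026.

[2] K. Maggs, C. Hacker, B. Rieck. Simplicial representation learning with neural $k$-forms. *ICLR*, 2024.

[3] I. Jones, D. Lanners. Computing diffusion geometry. arXiv:2602.06006, 2026.

[4] D. Lee, K. Maggs. The geometry of cochains on sampled Vietoris–Rips complexes. arXiv:2608.11137, 2026.

[5] R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[6] N. Dym, S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* 25, 2025.

[7] T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[8] T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.* 318, 2013.

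[9] M. Kech, P. Vrana, M. M. Wolf. The role of topology in quantum tomography. *J. Phys. A* 48, 2015.

[10] E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8\*, 1988.

[11] S. Finashin, V. Kharlamov. Abundance of 3-planes on real projective hypersurfaces. *Arnold Math. J.* 1, 2015.

[12] J. J. Duistermaat, W. van der Kallen. Constant terms in powers of a Laurent polynomial. *Indag. Math.* 9, 1998.

[13] L. Lipshitz. The diagonal of a D-finite power series is D-finite. *J. Algebra* 113, 1988.

[14] J. Buhler, R. Gupta, J. Harris. Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups. *J. Algebra* 108, 1987.

[15] E. A. Tevelev. Isotropic subspaces of polylinear forms. *Math. Notes* 69, 2001.

[16] G. Dasarathy, P. Shah, B. N. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inform. Theory* 61, 2015.

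[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] L. Darondeau, P. Pragacz. Universal Gysin formulas for flag bundles. *Internat. J. Math.* 28, 2017.

# Appendices

## A Generic Forms

The sets in this appendix are definable in the real exponential field, which is o-minimal [17]. The usual dimension theory therefore applies [18]. Definable images do not increase dimension, and a set fibred over a base of dimension $a$ with fibres of dimension at most $b$ has dimension at most $a+b$.

We use the standard consequence, as in [5, 6]. Suppose each member of an $a$-dimensional definable family rules out a set of $F$ of codimension greater than $a$. Then almost every $F$ is ruled out by no member.

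### A.1 Two linear-algebra estimates

**Lemma 5.**

1. Let $Q$ be a real symmetric $N\times N$ matrix of rank $R$, and put $\tau=\min(\ell,R/2)$. The set $\{X\in\mathbb R^{\ell\times N}:XQX^\top=0\}$ has codimension at least $\tau(\ell-\tau/2)$.
2. If $T,T'$ are $d$-planes with $\dim(T\cap T')=d-j$, and $\mu,\mu'>0$, then
$$\operatorname{rank}\big(\mu G_T^{(k)}-\mu'G_{T'}^{(k)}\big)\ge2s_j,\qquad s_j:=\binom dk-\binom{d-j}k=\sum_{i=1}^j\binom{d-i}{k-1}.$$

*Proof.* (1) After factoring out $\ker Q$, we may assume $N=R$. The row space of a solution $X$ is totally isotropic, so its dimension $m$ is at most $\tau$. The map $Y\mapsto YQY^\top$ is a submersion at full-rank $m\times R$ matrices. The isotropic $m$-planes, if any, therefore form a manifold of dimension $m(R-m)-m(m+1)/2$.

Each such plane is the row space of an $\ell m$-dimensional set of matrices. The solutions of rank $m$ thus have codimension at least
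$$\psi(m)=(\ell-m)(R-m)+m^2/2.$$
On $[0,\tau]$ we have $\psi'(m)=3m-\ell-R\le0$. Since $R-\tau\ge\tau$, it follows that $\psi(m)\ge\psi(\tau)\ge\tau(\ell-\tau/2)$.

(2) Put $A=\Lambda^kT$ and $A'=\Lambda^kT'$, so that $A\cap A'=\Lambda^k(T\cap T')$. If $\zeta\in A+A'$ lies in the kernel, then $\mu\Pi_A\zeta=\mu'\Pi_{A'}\zeta$. This vector lies in $A\cap A'$ and determines $\zeta$. The rank is therefore at least $\dim(A+A')-\dim(A\cap A')=2s_j$. ∎

### A.2 Proof of Theorem 1(1)

For $1\le j\le d$, the pairs of planes with $\dim(T\cap T')=d-j$ form a set that is empty or has dimension $d(D-d)+j(D-j)$. The function $\tau(\ell-\tau/2)$ increases on $[0,\ell]$. By Lemma 5, if $\ell\ge r$ it suffices that
$$s_j(\ell-s_j/2)>d(D-d)+j(D-j)\qquad(1\le j\le d). \tag{3}$$

Put $c=\max(d+1,2k)/s$. The increments of $s_j$ are nonincreasing, so $cs_j-(d+j)$ is concave in $j$. It is nonnegative at $j=1$, where $s_1=s$, and at $j=d$, where $s_d=ds/k$. Hence $cs_j\ge d+j$ for all $j$. When $\ell>cD+r$, the left side of (3) exceeds $cs_jD\ge(d+j)D$, which is at least the right side. ∎

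### A.3 Separating matrix fields

**Lemma 6.** Consider a definable family, of dimension at most $\Delta$, of symmetric matrix fields $A$ on $\mathbb R^D$, each supported on at most $n$ points. Suppose that for each $R\ge1$ the pairs
$$\big(x,\ A(x)-A'(x)\big),\qquad\operatorname{rank}(A(x)-A'(x))=R,$$
with $A,A'$ in the family, form a set of dimension at most $\gamma R/2$. If $\ell>2\sqrt\Delta+\gamma$, then $A\mapsto\sum_xF(x)A(x)F(x)^\top$ is injective for almost every polynomial $F$ of degree at most $2n-1$ with $\ell$ rows.

*Proof.* For $A\ne A'$, list the nonzero values of $A-A'$ as $(x_1,Q_1),\dots,(x_\nu,Q_\nu)$, with $1\le\nu\le2n$. Fix $\nu$ and the ranks of the $Q_i$, which gives finitely many cases. Let $R$ be the total rank. The lists in this case form a set of dimension at most $\min(2\Delta,\gamma R/2)$.

By polynomial interpolation, the linear map $F\mapsto X=[F(x_1)\ \cdots\ F(x_\nu)]$ is surjective. A collision means $X\operatorname{diag}(Q_i)X^\top=0$. By Lemma 5, this has codimension at least $\tau(\ell-\tau/2)$, where $\tau=\min(\ell,R/2)$.

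If $\tau>2\sqrt\Delta$, the codimension is at least $\tau^2/2>2\Delta$. Otherwise $\tau=R/2$ and $\ell-\tau/2>\gamma$, so the codimension exceeds $\gamma R/2$. ∎

## B A Borsuk–Ulam Theorem for Frames

Let $\mathrm{St}_{2h}(\mathbb R^D)$ be the space of orthonormal $2h$-frames. The torus $\mathbb T=SO(2)^h$ acts freely on it by rotating consecutive pairs of vectors.

Let $E$ be a complex representation of $\mathbb T$ with weights $\lambda_1,\dots,\lambda_\sigma\in\mathbb Z^h\setminus\{0\}$. Call $E$ *balanced* if each weight can distribute one unit of mass among its nonzero coordinates so that every coordinate receives $\sigma/h$ in total. This condition depends only on the supports of the weights.

**Proposition 7.** If $E$ is balanced, there is a constant $c(E)$ with the following property. Whenever $D\ge\ell\sigma/h+c(E)$, every continuous equivariant map $\mathrm{St}_{2h}(\mathbb R^D)\to E^\ell$ has a zero.

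### B.1 Constant terms

Write $\operatorname{CT}$ for the constant term of a Laurent polynomial in $t_1,\dots,t_h$. We use two published results.

- **Duistermaat–van der Kallen [12].** If $g$ is a complex Laurent polynomial with $\operatorname{CT}(g^N)=0$ for all $N\ge1$, then its Newton polytope does not contain the origin.
- **Lipshitz [13].** The complete diagonal of a rational power series is D-finite. Equivalently, its coefficients satisfy a nontrivial linear recurrence with polynomial coefficients.

We need a version of the first result with a fixed multiplier and with bounded gaps.

**Lemma 8.** Let $g$ and $V$ be nonzero Laurent polynomials, with the origin in the Newton polytope of $g$. There are $\beta\in\mathbb Z^h$ and $B\in\mathbb N$ such that, for every integer $N_0\ge0$, some $N\in[N_0,N_0+B]$ satisfies $\operatorname{CT}(t^\beta Vg^N)\ne0$.

*Proof.* Let $\mathcal I$ be the set of Laurent polynomials $\phi$ such that, for each Laurent polynomial $\psi$, we have $\operatorname{CT}(\psi\phi g^N)=0$ for all sufficiently large $N$. This set is an ideal.

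Put $\partial_i=t_i\,\partial/\partial t_i$. Since $\operatorname{CT}\circ\,\partial_i=0$,
$$\operatorname{CT}\big(\psi(\partial_i\phi)g^N\big)=-\operatorname{CT}\big((\partial_i\psi)\phi g^N\big)-N\operatorname{CT}\big(\psi(\partial_ig)\phi g^{N-1}\big).$$
Thus $\mathcal I$ is closed under every $\partial_i$. Distinct monomials are joint eigenvectors of these operators with distinct joint eigenvalues, so $\mathcal I$ contains each monomial of each of its elements. Monomials are units, and therefore $\mathcal I=0$ or $1\in\mathcal I$.

If $1\in\mathcal I$, then $\operatorname{CT}(g^N)=0$ for all $N\ge N_1$, for some $N_1\ge1$. The polynomial $g^{N_1}$ then contradicts [12]. Hence $\mathcal I=0$, and in particular $V\notin\mathcal I$. By linearity, there is a monomial $t^\beta$ for which $a_N=\operatorname{CT}(t^\beta Vg^N)$ is nonzero infinitely often.

Introduce a further variable $t_0$ and put $y=t_0t_1\cdots t_h$. For a large integer $K$,
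$$\frac{y^K\,t^\beta V}{1-y^Kg}$$
is a rational power series in $t_0,\dots,t_h$. Its complete diagonal is $\sum_Na_Ny^{K(N+1)}$. By [13], the diagonal coefficients satisfy a linear recurrence of fixed order whose leading coefficient is a nonzero polynomial.

Beyond the last root of that polynomial, a run of zeros as long as the order would force all later coefficients to vanish. The nonzero $a_N$ therefore occur with bounded gaps. Enlarging $B$ covers the initial segment. ∎

### B.2 Proof of Proposition 7

Assume $D>2h$. The quotient $Z=\mathrm{St}_{2h}(\mathbb R^D)/\mathbb T$ parametrizes $h$ mutually orthogonal oriented planes. Identify the plane with oriented orthonormal basis $(v,v')$ with the isotropic complex line spanned by $v+\sqrt{-1}\,v'$. Let $t_i\in H^2(Z;\mathbb Q)$ be the first Chern class of the dual of the $i$-th line.

**Integration over $Z$.** For every polynomial $\phi$,
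$$\int_Z\phi(t)=2^h\,\big[t_1^{D-2}\cdots t_h^{D-2}\big]\big(\phi V\big),\qquad V=\prod_{j<i}(t_i^2-t_j^2), \tag{4}$$
where brackets extract a coefficient. This is a case of the Gysin formulas in [19], and we include the derivation.

Choose the planes one at a time. At step $i$, the orthogonal complement of the earlier planes is a real bundle $S$ of rank $N=D-2i+2$, with $1/c(S\otimes\mathbb C)=\prod_{j<i}(1-t_j^2)$. The choices for the $i$-th plane form a quadric bundle in $\mathbb P(S\otimes\mathbb C)$, of class $2t_i$.

By the projective bundle formula, integration along this quadric sends $t_i^a$ to twice the degree-$(a+2-N)$ part of $\prod_{j<i}(1-t_j^2)$. That is,
$$t_i^a\longmapsto2\,[t_i^{D-2}]\Big(t_i^a\prod_{j<i}(t_i^2-t_j^2)\Big).$$
Applying this for $i=h,\dots,1$ proves (4).

**The Euler class.** An equivariant map to $E^\ell$ is a section of a complex vector bundle over $Z$. Its top Chern class is $\pm f^\ell$, where
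$$f=\prod_{a=1}^{\sigma}\langle\lambda_a,t\rangle.$$
It suffices to show that $f^\ell\ne0$ in $H^*(Z;\mathbb Q)$.

The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Balancedness therefore says that the Newton polytope of $f$ contains $(\sigma/h,\dots,\sigma/h)$. So the Newton polytope of $g=f^h/(t_1\cdots t_h)^\sigma$ contains the origin.

Apply Lemma 8 to $g$ and $V$, neither of which depends on $\ell$ or $D$. It gives $N$ with $\ell/h\le N\le\ell/h+B+1$ such that
$$\Big[\prod_it_i^{N\sigma-\beta_i}\Big]\big(f^{hN}V\big)\ne0.$$
Take $c(E)=(B+1)\sigma+\max_i|\beta_i|+2h+2$. If $D\ge\ell\sigma/h+c(E)$, the exponents $e_i=D-2-N\sigma+\beta_i$ are nonnegative. Formula (4) then gives $\int_Zt^ef^{hN}\ne0$. Since $hN\ge\ell$, the class $f^\ell$ is nonzero. ∎

## C Lower Bounds and Remaining Proofs

Let $U:\mathbb R^{d-1}\to\mathbb R^D$ be a linear isometry with image $W$, and put $H=\Lambda^{k-1}\mathbb R^{d-1}$, which has dimension $s$. For $v\perp W$, define $b_a(v)\in H$ by
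$$\langle b_a(v),\zeta\rangle=\omega_a\big(v\wedge(\Lambda^{k-1}U)\zeta\big).$$
For a unit vector $v$, the space $\Lambda^k(W\oplus\mathbb Rv)$ is the orthogonal sum of $\Lambda^kW$ and $v\wedge\Lambda^{k-1}W$. Hence
$$C_F(W\oplus\mathbb Rv)_{aa'}=C_F(W)_{aa'}+\langle b_a(v),b_{a'}(v)\rangle. \tag{5}$$

### C.1 Proof of Theorem 1(3) and of the case $k=1$

The matrices $C_F(T)$ have the form $XX^\top$ with $X\in\mathbb R^{\ell\times r}$. If the semialgebraic map $C_F$ is injective, then $\ell r\ge d(D-d)$. This is the first bound in part 3.

Next, suppose that some unit vector $v\perp W$ has $b_a(v)=0$ for all $a$. Since $d<D$, there is a unit vector $v'$ orthogonal to $W$ and $v$. By (5), the distinct planes $W\oplus\mathbb R(v'+v)$ and $W\oplus\mathbb R(v'-v)$ collide.

If $k=1$ and $\ell<D$, take $v\in\ker F$ and any $W\perp v$. As $F=I$ is injective, this proves $w(1,d,D)=D$.

If $k\ge2$ and $\ell\binom{d-2}{k-2}\le D-d$, fix $v$ and choose an orthonormal basis $w_1,\dots,w_{d-1}$ of $W$ in order. We require $w_i$ to be orthogonal to $v,w_1,\dots,w_{i-1}$ and to satisfy
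$$\omega_a(v\wedge w_I\wedge w_i)=0\qquad\text{for all }a\text{ and all }I\subset\{1,\dots,i-1\},\ |I|=k-2.$$
These are at most $d-1+\ell\binom{d-2}{k-2}\le D-1$ homogeneous linear conditions, so a unit solution exists. The resulting $W$ has $b_a(v)=0$ for all $a$. ∎

### C.2 Proof of Theorem 1(2)

Let $2\le k<d$, and put $h=\lceil d/2\rceil$, $m=h-1\ge1$ and $\sigma=\lceil s/2\rceil$.

**The frames.** For odd $d$, we use frames $(u,u',w_1,\dots,w_{d-1})$ in $\mathbb R^D$. For even $d$, we use frames $(u,u',w_1,\dots,w_{d-2})$ in $\mathbb R^{D-1}$ and let $w_{d-1}$ be the last coordinate vector of $\mathbb R^D$. In both cases the frame has $2h$ vectors. Let $U$ have columns $w_1,\dots,w_{d-1}$, and let $L=\operatorname{span}(u,u')$.

**The equivariant map.** The torus $SO(2)^m$ acts on $\mathbb R^{d-1}$, and hence on $H$. Let $\tilde H=H$ if $s$ is even, and let $\tilde H=H\oplus\mathbb R$, with trivial action on the extra summand, if $s$ is odd.

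The space $\tilde H$ is an orthogonal sum of rotation planes and an even-dimensional fixed subspace. It therefore has an orthogonal complex structure $J$ commuting with $SO(2)^m$. Define
$$\Phi_a=b_a(u)+Jb_a(u')\in\tilde H,\qquad a=1,\dots,\ell.$$

Rotating $(u,u')$ through an angle $\theta$ multiplies $\Phi_a$ by $e^{-\theta J}$. Replacing $U$ by $UR$, with $R\in SO(2)^m$, applies the action of $R^{-1}$ to $\Phi_a$. Thus $\Phi$ is an equivariant map to $E^\ell$, where $E=(\tilde H,J)$ has complex dimension $\sigma$. Up to sign, the weights of $E$ are $(1,\eta)$, where $\eta\in\mathbb Z^m$ runs over the weights of $SO(2)^m$ on $(\tilde H,J)$.

At a zero of $\Phi$ we have $b_a(u')=Jb_a(u)$, so
$$b_a(\cos\theta\,u+\sin\theta\,u')=e^{\theta J}b_a(u)\qquad\text{for all }a,\theta.$$
Since $e^{\theta J}$ is orthogonal, (5) shows that $(W,L)$ is an invisible rotation.

**Counting zero weights.** Let $z$ be the dimension of the fixed subspace of $H$. Then $z\equiv s\pmod2$, and exactly $z'=\lceil z/2\rceil$ of the weights $\eta$ are zero. We claim that $z'\le\sigma/h$, or equivalently
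$$m\lceil z/2\rceil\le(s-z)/2. \tag{6}$$

After complexification, each of the $m$ rotation planes in $\mathbb R^{d-1}$ has two eigenvectors. A wedge of eigenvectors has weight zero exactly when it contains both or neither eigenvector from each plane.

If $d$ is odd and $k$ is even, this gives $z=0$, and (6) holds. In all other cases $z=\binom ma$, where $a=\lfloor(k-1)/2\rfloor$.

- If $a=0$ or $a=m$, then $d$ is even and $k\in\{2,d-1\}$. Here $z=1$ and $s=2m+1$, so (6) is an equality.
- If $1\le a\le m-1$, put $a'=\min(a,m-a)$. Then
$$\frac sz\ge\frac{\binom{2m}{2a}}{\binom ma}=\prod_{i=1}^{a'}\frac{2m-2i+1}{2i-1}\ge2m-1,$$
so $(s-z)/2\ge(m-1)z$. For $m=2$ we have $z=2$, and (6) follows. For $m\ge3$ we have $z\ge3$, and $m\lceil z/2\rceil\le2mz/3\le(m-1)z$.

**Balancedness.** Let each weight $(1,0)$ send all its mass to the first coordinate. Let each other weight $(1,\eta)$ send the fraction
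$$\kappa=\frac{\sigma/h-z'}{\sigma-z'}\in[0,1]$$
to the first coordinate, and spread the remainder evenly over the support of $\eta$. The first coordinate receives exactly $\sigma/h$.

The weights of $\tilde H\otimes\mathbb C$ are the pairs $\pm\eta$, and they are invariant under permutations of the $m$ planes. The multiset of supports of the $\eta$ is therefore permutation invariant. So the other $m$ coordinates receive equal mass, which must also be $\sigma/h$.

Thus $E$ is balanced. Proposition 7 gives a zero of $\Phi$ whenever $D-1\ge\ell\sigma/h+c(E)$. Taking the largest resulting constant over $2\le k<d$ completes the proof. ∎

### C.3 Proof of Theorem 3

Write $d=2h$. Since $k$ is odd, the representation $E=\Lambda^k\mathbb R^d$ of $SO(2)^h$ has no nonzero fixed vector. It therefore carries an invariant complex structure, with $\sigma=r/2$ nonzero weights. The multiset of their supports is permutation invariant, so spreading each unit of mass evenly over its support shows that $E$ is balanced.

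Apply Proposition 7 to $U\mapsto(U^*\omega_a)_{a\le\ell}$ on $\mathrm{St}_d(\mathbb R^D)$. This map has a zero once $D\ge\ell r/d+c(E)$, which gives the first claim.

For the second claim, vanishing on a given plane imposes $\ell r$ independent linear conditions on $F$, while the Grassmannian has dimension $d(D-d)$. ∎

### C.4 Explicit constants for $k=2$ and $d=3$

Here $h=2$, $\sigma=1$, and $f=t_1\pm t_2$ up to sign. For $D\ge5$, formula (4) gives
$$\int_Zt_1f^{2D-7}=\pm4\left[\binom{2D-7}{D-3}-\binom{2D-7}{D-5}\right]\ne0.$$
Any $2D-7$ forms therefore have an invisible rotation. In the other direction, $(s_1,s_2,s_3)=(2,3,3)$, and (3) holds for $\ell=2D-3$. Hence $2D-6\le w(2,3,D)\le2D-3$.

### C.5 Proof of Theorem 4

**Lower bounds.** A position, a $d$-plane and a weight together have $D+d(D-d)+1=\delta$ parameters. Tangent clouds with exactly $n$ points thus form a manifold of dimension $n\delta$. Affinely spanning $n$-point clouds form a manifold of dimension $nD$.

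The map (1) is continuous in both cases. By invariance of domain, injectivity requires $\ell(\ell+1)/2\ge n\delta$ or $\ell(\ell+1)/2\ge nD$, respectively. Restricting to one-point tangent clouds with fixed position and weight also gives $w_n\ge w(k,d,D)$.

**Upper bound for tangent clouds.** We apply Lemma 6, with $\Delta=n\delta$, to the fields $A(x)=\mu(x)G^{(k)}_{T_x}$. These fields determine the clouds. Let $Q$ be a nonzero difference of two values at $x$, and let $R$ be its rank.

- If $k=1$, the pairs $(x,Q)$ have dimension at most $D+DR\le2DR$.
- If $k\ge2$ and $Q$ is a multiple of a single $G_T^{(k)}$, they have dimension at most $\delta$, and $R=r\ge s$.
- In the remaining case $Q$ involves two distinct planes. The pairs have dimension at most $2\delta$, and $R\ge2s$ by Lemma 5.

In each case the dimension is at most $\gamma R/2$, which proves the upper bound. The order statement follows from Theorem 1, from $d(D-d)\le\delta\le4d(D-d)$, and from
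$$\frac{2\delta}s=2(k-1)\,\frac{d+1}{d-1}\cdot\frac{D-d+1}{\binom{d-2}{k-2}}\le12(k-1)\frac{D-d}{\binom{d-2}{k-2}}\qquad(k\ge2).$$

**Upper bound for empirical Gram fields.** The fields $\mu(x)\Lambda^kG_P(x)$ form a definable family of dimension at most $\Delta=nD$, and each has support exactly $P$. After absorbing the weights, a nonzero difference has the form $Q=\Lambda^kS-\Lambda^kS'$, where each of $S,S'$ is positive definite or zero. Let $R$ be its rank.

If $k\in\{1,D-1,D\}$, then $Q$ has size at most $D$. The pairs $(x,Q)$ have dimension at most $D+DR\le3DR$.

If $2\le k\le D-2$, the pairs have dimension at most $D+D(D+1)=D(D+2)$. When $S$ and $S'$ are linearly dependent, $Q$ has full rank. Otherwise a simultaneous congruence reduces to $S'=I$ and $S=\operatorname{diag}(\xi_i)$ with all $\xi_i>0$ and $\xi_1\ne\xi_2$.

For each $(k-1)$-subset $I$ of $\{3,\dots,D\}$, at least one of $\xi_1\prod_{i\in I}\xi_i$ and $\xi_2\prod_{i\in I}\xi_i$ differs from $1$. In either situation, then,
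$$R\ge\binom{D-2}{k-1}\ge D-2.$$
Since $D\ge4$, we again have $D(D+2)\le3DR$. Lemma 6 applies with $\gamma=6D$. ∎
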